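# Distribution-Free Coverage of Inflated Stochastic Kriging Intervals on Random Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic kriging reports its uncertainty through a Gaussian process model that a simulator has no reason to obey. We determine when its intervals can be trusted anyway. We consider independent design points with a bounded density on a cube, coverage averaged over inputs, and correlation functions with a bounded, radially nonincreasing spectral density. We show that a constant inflation of the prediction interval attains any prescribed coverage for every simulator and all large designs, uniformly over the admissible lengthscales, if and only if the spectral tail satisfies a doubling condition. Matérn correlations satisfy this condition and infinitely differentiable ones do not. The positive result is finite-sample. It uses a pooled noise term in the interval and a maximum likelihood process variance, and it permits plug-in sample variances and estimated trend and lengthscales. For noise with bounded kurtosis, we then give a rule that divides a budget between design points and replications. With high probability, its intervals cover the mean response at most inputs, with no smoothness or self-similarity assumption. For the Matérn correlation of smoothness $\nu$ in dimension $d$, their width attains the minimax rate on every Hölder class of order below $\nu+d/2$. The inflation constants are not explicit.

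**Keywords:** stochastic kriging, simulation metamodeling, prediction interval, maximum likelihood, replication

## 1 INTRODUCTION

A stochastic simulator maps an input $x$ to a random output $Y(x)$ with mean $y(x)$. When runs are expensive, one simulates at a limited set of design points and uses a metamodel everywhere else. The metamodel should then say how far its prediction may be from a future output, or from $y(x)$.

The standard tool is stochastic kriging (SK) [1]. It treats $y$ as a Gaussian process, plugs in sample variances for the simulation noise, and fits the remaining parameters by maximum likelihood. Its intervals are exact only when this model and its parameters are correct.

Lam and Zhang [10] point out that SK lacks a finite-sample frequentist guarantee, and that any such guarantee may depend strongly on the correlation function. They develop replacements for SK that guarantee the *expected coverage rate*, which is the probability of covering a new output at a random input. Yet in their experiments SK, although wide, reaches the target rate in every repetition. This raises the question of whether SK has a distribution-free guarantee of its own, and for which correlation functions.

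We answer this question for random designs, up to a constant inflation of the interval. The answer depends on the spectral mass $G(u)$ that remains outside the heaviest set of frequencies of volume $u$. We call the correlation *doubling* if $G(u)\le C_0G(2u)$ for some constant $C_0$ and all $u$. For bounded monotone spectral densities (Assumption 1), we prove the following.

1. For a doubling correlation, the inflated SK interval with a pooled noise term attains the target coverage for every simulator, outside an event of exponentially small probability. No moment, smoothness or normality assumption is made, and no data are held out (Theorem 4.1).
2. For an isotropic correlation that is not doubling, no constant inflation guarantees any positive coverage uniformly over lengthscales. If the correlation is also not analytic, this failure occurs at every fixed lengthscale (Theorem 4.2).
3. For a doubling correlation and noise with bounded kurtosis, the fitted process variance tells us whether to replicate or to add design points. The resulting intervals for $y$ are valid for every response surface, and for Matérn correlations their width adapts to unknown Hölder smoothness below $\nu+d/2$ with no logarithmic loss (Theorems 5.1–5.3).

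These results have limits. They concern average rather than pointwise coverage. They do not cover grid designs or common random numbers. The inflation depends on neither the simulator nor the sample size, but we do not compute it, and the results do not justify the usual normal quantile.

We end this introduction with three lines of earlier work. The first studies kriging of a fixed function. For noiseless data under smoothness assumptions, Karvonen et al. [9] show that maximum likelihood intervals are too narrow by a factor of order at most about $\sqrt n$, and they leave open the estimation of further parameters. Wang [19] proves negative results for an $L_p$ notion of reliability, and notes that the coverage rate used in practice is hard to analyze. See [20, 14] for the Gaussian and Brownian kernels.

The second line studies credible sets in noisy regression. Average coverage goes back to Wahba [18]. Coverage of inflated empirical Bayes sets is known under polished-tail conditions on the response and can fail without them [16, 15]. It can also fail for the squared exponential kernel [8]. In the usual unreplicated models, confidence sets that are valid for all responses cannot fully adapt to smoothness [13, 5]. Our third result avoids this obstacle by choosing the number of replications from the data, a design question studied within the Gaussian model in [4].

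The third line calibrates an arbitrary predictor on held-out data [10, 12]. It gives explicit constants but says nothing about the uncertainty that SK itself reports. Our proofs borrow double-sample symmetrization [17], the learning-theoretic view of interpolation [2], and Landau's dimension count for band-limited functions [11]. Completeness of random exponentials, which enters Lemma A.4, is studied in [7].

## 2 STOCHASTIC KRIGING

Let $\mathcal X=[0,1]^d$, and let the input distribution $P_X$ have a density bounded by $B$. A *simulator* is any conditional law of a real output $Y$ given $X$. We draw $x_1,\dots,x_n$ independently from $P_X$ and make $r$ independent runs $y_{i,1},\dots,y_{i,r}$ at each $x_i$, independently across $i$. We call these data $\mathcal D$. Let $\bar y_i$ and $\hat V_i$ be the sample mean and sample variance at $x_i$, with $\hat V_i=0$ if $r=1$, and let $\bar V=\frac1n\sum_i\hat V_i$.

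Write $\mathrm e(t)=\exp(2\pi\mathrm it)$. The working correlation function is
$$R(x)=\int_{\mathbb R^d}\mathrm e(\xi\cdot x)S(\xi)\,d\xi,\qquad S\ge0,\quad\int S=1 .$$

**Assumption 1.** The coordinates are divided into blocks, and $S$ is a product of bounded nonincreasing functions of the Euclidean norms of these blocks.

We call $R$ *isotropic* if there is one block. The assumption includes the Matérn, power-exponential, Gaussian and integrable rational quadratic correlations, in isotropic or product form. It makes correlation matrices at distinct points positive definite.

For lengthscales $\theta\in(0,1]^d$, let $R_\theta(x)=R(x/\theta)$, with coordinatewise division, and let $K_\theta=(R_\theta(x_i-x_j))_{i,j\le n}$. The upper limit $1$ is a normalization, since $R$ can be rescaled.

**Definition 2.1.** An *SK fit* starts from the following quantities, which may be any measurable functions of $\mathcal D$:

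- a trend $\hat\mu$ in a fixed linear space $\mathcal F$ of dimension $p$;
- lengthscales $\hat\theta\in[e^{-n},1]^d$;
- noise variances $v_1,\dots,v_n$, either all positive or all zero.

Put $K=K_{\hat\theta}$, $D=\operatorname{diag}(v_i)$, $w=(\bar y_i-\hat\mu(x_i))_i$ and $k(x)=(R_{\hat\theta}(x-x_i))_i$. The process variance maximizes the Gaussian likelihood:
$$\hat\tau^2\in\operatorname*{arg\,min}_{t\ge0}\ \log\det(tK+D)+w^T(tK+D)^{-1}w. \tag{1}$$
With $\Sigma=\hat\tau^2K+D$, the predictor and its reported mean squared error are
$$\hat y(x)=\hat\mu(x)+\hat\tau^2k(x)^T\Sigma^{-1}w,\qquad \mathrm{MSE}(x)=\hat\tau^2-\hat\tau^4k(x)^T\Sigma^{-1}k(x).$$
If $D=0$, these formulas mean $\hat\tau^2=w^TK^{-1}w/n$, $\hat y=\hat\mu+k^TK^{-1}w$ and $\mathrm{MSE}=\hat\tau^2(1-k^TK^{-1}k)$.

The definition includes the plug-in choice $v_i=\hat V_i/r$ of [1] when the sample variances are positive. It also includes a pooled or fitted nugget, and joint maximum likelihood over all parameters.

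## 3 PREDICTION INTERVALS

We use the coverage criterion of [10].

**Definition 3.1.** The *coverage rate* of a data-dependent interval $\mathrm{PI}(x)$ is $\mathrm{CR}(\mathrm{PI})=\mathbb P(Y\in\mathrm{PI}(X)\mid\mathcal D)$, where $(X,Y)$ is a new input–output pair. The interval is *Type-II* at level $1-\alpha$ if $\mathrm{CR}(\mathrm{PI})\ge1-\alpha$.

Let $\bar v=\frac1n\sum_iv_i$ and $H=\log\bar v-\frac1n\sum_i\log v_i\ge0$, with $H=0$ when $D=0$. Thus $H$ measures how unequal the noise variances are. For a multiplier $z$, we study
$$\mathrm{PI}_z(x)=\hat y(x)\pm z\sqrt{\mathrm{MSE}(x)+\max\{\bar V,(1+H)\bar v\}}. \tag{2}$$
With plug-in variances, the maximum equals the pooled variance $\bar V$ whenever $H\le r-1$. With $r=1$ and a fitted nugget, it equals the nugget.

**Definition 3.2.** The correlation $R$ is *distribution-free valid* if the following holds for uniform $P_X$ and every trend space. For all $\alpha,\delta\in(0,1)$ there are $z$ and $n_0$ such that
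$$\mathbb P\big(\mathrm{CR}(\mathrm{PI}_z)\ge1-\alpha\big)\ge1-\delta$$
for all $n\ge n_0$, all $r$, all simulators and all SK fits.

**Definition 3.3.** Let $G(u)=\inf\{\int_{A^c}S:\operatorname{vol}(A)\le u\}$. The correlation $R$ is *doubling* if there is $C_0$ with $G(u)\le C_0G(2u)$ for all $u\ge0$.

In this case $G>0$, and with $\kappa=\log_2C_0$,
$$G(u)\le C_0a^\kappa G(au)\qquad(a\ge1). \tag{3}$$

A change of variables shows that $R$ is doubling if $S(2\xi)\ge cS(\xi)$ for some $c>0$ and all $\xi$. This covers the Matérn correlations and the power-exponential correlations with power below $2$, in isotropic or product form.

On the other hand, (3) forces $G(u)\ge cu^{-\kappa}$ for $u\ge1$. An infinitely differentiable $R$ has all spectral moments finite, so it is never doubling. A polynomial lower bound is not sufficient either, because $G$ may still fall in ever steeper steps.

We write $|\theta|=\prod_j\theta_j$, $\rho_\theta=G(n|\theta|)$ and $\hat\rho=\rho_{\hat\theta}$.

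## 4 COVERAGE GUARANTEES FOR PREDICTION INTERVALS

Our first result shows that the doubling condition is sufficient.

**Theorem 4.1 (Coverage Guarantee).** *Let $R$ satisfy Assumption 1 and be doubling. There are $C,c>0$, depending only on $R$ and $B$, such that for every simulator, all $n,r\ge1$, every SK fit, every $\alpha\in(0,1)$ and every $z\ge C\alpha^{-(3+2\kappa)}$,*
$$\mathbb P\big(\mathrm{CR}(\mathrm{PI}_z)\ge1-\alpha\big)\ge1-Cn^d\exp(p-c\alpha^4n).$$

All proofs are in Appendix A. The idea here is that, under doubling, most eigenvalues of $K$ are comparable to $\hat\rho$. The likelihood equation bounds the squared kernel norm of $\hat y-\hat\mu$ by $n\hat\tau^2$. Hence, at resolution $\hat\tau\sqrt{\hat\rho}$, the predictor has few degrees of freedom, and its errors at new points resemble its residuals.

With noise, the residuals need a separate argument, because (1) does not rescale the plug-in variances. We compare $\hat\tau^2$ with the larger value $\hat\tau^2+\bar v/\hat\rho$. If many residuals were large, this alternative would have higher likelihood.

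The next result shows that the condition is necessary, even for deterministic simulators whose response lies in the reproducing kernel Hilbert space (RKHS) of the working correlation.

**Theorem 4.2 (Necessity).** *Let $R$ be isotropic, satisfy Assumption 1, and not be doubling. Let $P_X$ be uniform and let $z,\delta>0$. There are arbitrarily large $n$, each with a lengthscale $\ell\in[e^{-n},1]$ and a function $y$ in the RKHS of $R(\cdot/\ell)$, for which the following holds. For the simulator $Y=y(X)$, the SK fit with $\hat\mu=0$, $D=0$ and $\hat\theta=(\ell,\dots,\ell)$ satisfies*
$$\mathbb E[\mathrm{CR}(\mathrm{PI}_z)]\le\delta .$$
*If $R$ is not real analytic, $\ell$ can be any prescribed number in $(0,1]$.*

At a steep drop of the spectrum, the first $M$ observations are spent almost entirely on the $M$ frequencies below the drop. A response placed above the drop then contributes little to $\hat\tau^2$. Shortly after observation $M$, the reported variance has collapsed but $\hat\tau^2$ has not caught up. The main step is to prove that this transition is sharp for random designs in every dimension.

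Together, the two theorems give the characterization.

**Corollary 4.3.** *An isotropic correlation satisfying Assumption 1 is distribution-free valid if and only if it is doubling.*

## 5 REPLICATION PROCEDURE

We now turn to the mean response. Inference on a mean needs some control of the tails [3].

**Assumption 2.** The average noise variance $V_0=\mathbb E(Y-y(X))^2$ is positive and finite, and $\mathbb E(Y-y(X))^4\le\gamma V_0^2$.

The function $y$ remains arbitrary, and the noise may be heteroscedastic. Put $\mathrm{MSE}_*(x)=\min\{\mathrm{MSE}(x),\hat\tau^2\hat\rho\}$ and
$$\mathrm{CI}_z(x)=\hat y(x)\pm z\sqrt{\mathrm{MSE}_*(x)+\max\{\bar V/r,(1+H)\bar v\}}. \tag{4}$$
The coverage statements below also hold with $\mathrm{MSE}$ in place of $\mathrm{MSE}_*$, since that only widens the interval.

**Theorem 5.1.** *Under the conditions of Theorem 4.1 and Assumption 2, let $r\ge2$. With probability at least $1-Cn^d\exp(p-c\alpha^4n)-\exp(-n/(16\gamma))$,*
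$$P_X\{x:y(x)\in\mathrm{CI}_z(x)\}\ge1-\alpha. \tag{5}$$

With pooled variances, the second term in (4) is $\bar V/r$. It dominates in a dense and shallow design, where it makes the interval needlessly wide. The first term dominates in a sparse and deep design. Algorithm 1 balances the two.

> **Algorithm 1: Replication or Exploration by Maximum Likelihood**
>
> **Input:** budget $N$, threshold $\Lambda>0$, multiplier $z$.
>
> **Procedure:** Start from $n=\lceil\log^2N\rceil$ and $r=2$. While $nr\le N$:
>
> 1. Extend the existing data to $n$ independent design points with $r$ runs each.
> 2. Set every $v_i=\bar V/r$ and maximize the likelihood jointly over $\mu\in\mathcal F$, $\theta\in[e^{-n},1]^d$ and $\tau^2\ge0$. If $\bar V=0$, use any SK fit with $D=0$. Record $\Gamma=\hat\tau^2\hat\rho+\bar V/r$.
> 3. If $\hat\tau^2\hat\rho>\Lambda\bar V/r$, double $n$. Otherwise double $r$.
>
> **Output:** the interval (4) from the fit with the smallest $\Gamma$.

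The algorithm uses at most $N$ runs.

**Theorem 5.2 (Feasibility Guarantee).** *Let $R$ be doubling, let Assumptions 1 and 2 hold, and take $z$ as in Theorem 4.1. There is $N_0$, depending only on $R,B,p,\alpha,\gamma$, such that for all $N\ge N_0$ and all $\Lambda$, the output of Algorithm 1 satisfies (5) with probability at least $1-1/N$.*

To describe the width, let $\|\cdot\|_R$ be the RKHS norm of $R$ and put
$$a_n(y)=\inf_f\Big\{\sup_{\mathcal X}|y-f|^2+\frac{G(n)}n\|f\|_R^2\Big\}.$$

**Theorem 5.3 (Optimality Guarantee).** *Under the conditions of Theorem 5.2, there are $\Lambda_0$ and $C$, depending only on $R$ and $B$, with the following property. Suppose that $\Lambda\ge\Lambda_0$ and that $a_n(y)\le An^{-2b}$ for some $A,b>0$ and all $n$. For all $N$ above a threshold depending only on $R,B,b,A/V_0$, with probability at least $1-C\gamma/\log N$, the half-width of the output is everywhere at most*
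$$z\sqrt{8(1+\Lambda)}\;A^{1/(4b+2)}\,(V_0/N)^{b/(2b+1)}.$$
*In particular, let $R$ be the isotropic Matérn correlation of smoothness $\nu$, and let $y$ be Hölder of order $0<\beta<\nu+d/2$. Then the half-width is $O(N^{-\beta/(2\beta+d)})$.*

This is the minimax rate for estimating $y$, and sequential sampling does not improve that rate on Hölder classes [6]. The algorithm is not given $\beta$, and its coverage does not depend on whether $y$ is smooth at all.

## 6 CONCLUSION

On random designs, a doubling condition decides which isotropic correlations with bounded monotone spectral density give distribution-free SK intervals after constant inflation. Under this condition and bounded kurtosis, choosing the number of replications from the likelihood gives valid intervals of adaptive width for the mean response.

Several questions remain open. Our counterexamples use a prescribed lengthscale, which shrinks with $n$ when $R$ is analytic. We have not settled whether a particular lengthscale estimator can rescue a correlation that is not doubling. Practical inflation constants and locally estimated noise terms also need further study.

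## A PROOFS

Constants $C,c>0$ depend only on $R$ and $B$ and may change from line to line. The spectral density of $R_\theta$ is $S_\theta(\xi)=|\theta|S(\theta\xi)$, and its tail is $G_\theta(u)=G(|\theta|u)$. We use two standard facts.

- Increasing a spectral density increases its Gram matrices, in the semidefinite order, and its conditional variances.
- (Ky Fan) If $W$ is a subspace of dimension at most $M$, the eigenvalues of $\int u_\xi u_\xi^*S(\xi)d\xi$ beyond the largest $M$ sum to at most $\int\operatorname{dist}(u_\xi,W)^2S(\xi)d\xi$.

### A.1 Auxiliary lemmas

In Lemmas A.1 and A.2, $R$ satisfies Assumption 1 and is doubling, and $\theta\in(0,1]^d$.

**Lemma A.1.** *At any $n'\le2n$ points of $\mathcal X$, the $j$th largest eigenvalue of the Gram matrix of $R_\theta$ satisfies $\lambda_j\le C(n/j)^{1+\kappa}\rho_\theta$. Consequently $\log\det(I+K_\theta/\rho_\theta)\le Cn$.*

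*Proof.* There is a small $c$ such that $S(\xi')\le CS(c\xi)$ whenever $\|\xi-\xi'\|_\infty\le1$. It suffices to check each factor. If the corresponding block of $\xi$ has norm at least $2\sqrt d$, this follows from monotonicity. Otherwise it follows because the factor is bounded, and is bounded away from zero near the origin. The same inequality holds for $S_\theta$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the $S_\theta$-masses of the unit lattice cubes $l_j+[0,1)^d$. The step function with these values is at most $CS_\theta(c\xi)$. By (3), and since $G_\theta(1)\ge G(1)>0$,
$$\sum_{j>u}\sigma_j\le CG_\theta(u)\qquad(u\ge0). \tag{6}$$

Fix an integer $J\ge1$. For $\xi$ in cube $j\le J$, write $\mathrm e(\xi\cdot x)=\mathrm e(l_j\cdot x)\,\mathrm e((\xi-l_j)\cdot x)$. Replace the second factor by a Taylor polynomial in $x$ of degree $p_j\le C\log(eJ/j)$, chosen so that the squared error on $\mathcal X$ is at most $(j/J)^{1+\kappa}$. For the other $\xi$, approximate by zero. The approximants span a space of dimension at most $\sum_{j\le J}(p_j+1)^d\le C_1J$.

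The Gram matrix is $\int u_\xi u_\xi^*S_\theta$ with $u_\xi=(\mathrm e(\xi\cdot x_i))_i$. Ky Fan's inequality gives
$$\sum_{i>C_1J}\lambda_i\le2n\Big[\sum_{j\le J}\sigma_j(j/J)^{1+\kappa}+\sum_{j>J}\sigma_j\Big]\le CnG_\theta(J).$$
For the last step, (3) and (6) show that the indices $j\in(2^{-k-1}J,2^{-k}J]$ contribute at most $C2^{-k}G_\theta(J)$ to the bracket.

For $j\ge2C_1$, take $J=\lfloor j/(2C_1)\rfloor$ to get $\lambda_j\le C(n/j)G_\theta(j)$. For smaller $j$, this follows from $\lambda_j\le2n$. Now (3) gives the first claim. The second follows from $\sum_{j\le n}\log(n/j)\le n$. ∎

**Lemma A.2.** *Let $0<\epsilon\le1/2$.*

*(i) Given any $n$ design points, the noiseless conditional variance $s_\theta^2(x)$ under $R_\theta$ satisfies $P_X\{s_\theta^2<c\epsilon^\kappa\rho_\theta\}\le\epsilon$.*

*(ii) At $n'\le2n$ independent points from $P_X$, with probability at least $1-e^{-\epsilon^2n/4}$, at most $\epsilon n$ eigenvalues of the Gram matrix of $R_\theta$ are below $c\epsilon^\kappa\rho_\theta$.*

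*Proof.* Put $u=32Bn/\epsilon$, $\lambda=G_\theta(u)/u$, $S'=\min(S_\theta,\lambda)$ and $T=\int S'$. Then $T\ge\lambda u$. This is immediate if $\{S_\theta>\lambda\}$ has volume at least $u$, and otherwise it follows from the definition of $G_\theta$. By (3), $T/2\ge c\epsilon^\kappa\rho_\theta$. It therefore suffices to prove both claims for the covariance $R'$ with spectral density $S'$, at the threshold $T/2$.

(i) Let $h_1,\dots,h_n$ be an orthonormal basis of the span of the design exponentials in $L^2(S')$. The conditional variance $s'^2$ satisfies
$$T-s'^2(x)=\sum_j\Big|\int\mathrm e(\xi\cdot x)\bar h_j(\xi)S'(\xi)\,d\xi\Big|^2.$$
By Plancherel's identity, its integral over $x$ is $\sum_j\int|h_j|^2S'^2\le n\lambda$. Hence $P_X\{s'^2<T/2\}\le2Bn\lambda/T\le\epsilon$.

(ii) Since $\int R'^2=\int S'^2\le\lambda T$, the Gram matrix $K'$ satisfies
$$\mathbb E\|K'/T-I\|_F^2\le4n^2B\lambda/T\le\epsilon n/8.$$
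So the expected number of eigenvalues below $T/2$ is at most $\epsilon n/2$. By interlacing, replacing one point changes this number by at most one. McDiarmid's inequality completes the proof. ∎

**Lemma A.3.** *Let $1/n\le\epsilon\le1/2$. Let $\mathcal V\subset\mathbb R^{2n}$ be an affine space of dimension at most $2\epsilon n$, determined by $2n$ i.i.d. observations in such a way that permuting them permutes its coordinates. Let $I,I'$ be the two halves of the indices, in either order. With probability at least $1-e^{-\epsilon n}$, all $b\in\mathbb R^{2n}$ and $t\ge0$ with $\operatorname{dist}(b,\mathcal V)^2\le\epsilon nt^2$ satisfy*
$$\#\{i\in I':|b_i|>3t\}\le3\,\#\{i\in I:|b_i|>t\}+C\sqrt\epsilon\,n.$$

*Proof.* Consider the sets $A=\{i:|g_i|>s\}$ with $g\in\mathcal V$ and $s\in\mathbb R$. They are determined by which of $4n$ affine functions of at most $3\epsilon n$ parameters are positive. Such patterns have VC dimension at most $3\epsilon n$. By Sauer's lemma, there are at most $(4e/(3\epsilon))^{3\epsilon n}\le e^{C\sqrt\epsilon n}$ such sets.

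Swap observations $i$ and $n+i$ independently with probability $1/2$. This preserves the law of the sample. It amounts to fixing $\mathcal V$ and assigning one member of each pair to $I$ at random. For fixed $A$,
$$\mathbb E\exp\big(\tfrac12(|A\cap I'|-3|A\cap I|)\big)\le1,$$
because each pair contributes a factor $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2<1$. By Markov's inequality and a union bound, with probability at least $1-e^{-\epsilon n}$, every $A$ satisfies $|A\cap I'|\le3|A\cap I|+C\sqrt\epsilon n$.

Take $g$ nearest to $b$, and take $s=2t$. The claim follows because $|b_i-g_i|>t$ for at most $\epsilon n$ indices. ∎

### A.2 Proofs of Theorems 4.1 and 5.1

Let $\epsilon=c\alpha^2$ with $c$ small. We may assume $p+1\le\epsilon n$, since otherwise the stated bounds are trivial. Put
$$\Gamma=\hat\tau^2\hat\rho+(1+H)\bar v.$$

Add an independent copy of the data, indexed by $n+1,\dots,2n$. Let $\tilde K_\theta$ be the Gram matrix at all $2n$ points. Choose $\theta^+\in\{1,2^{-1},\dots,2^{-2n}\}^d$ so that $\theta^-:=\theta^+/2\le\hat\theta\le\theta^+$. Monotonicity of $S$ gives
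$$2^{-d}\tilde K_{\theta^+}\preceq\tilde K_{\hat\theta}\preceq2^d\tilde K_{\theta^-}. \tag{7}$$
By (3), the numbers $\rho_{\theta^+}$, $\hat\rho$ and $\rho_{\theta^-}$ agree up to constant factors.

For each of the $(2n+1)^d$ possible values of $\theta^+$, define two spaces.

- $\mathcal V_1$ is spanned by the eigenvectors of $\tilde K_{\theta^+}$ with eigenvalues below $c\epsilon^\kappa\rho_{\theta^+}$. If its dimension exceeds $\epsilon n$, replace it by $\{0\}$.
- $\mathcal V_2$ is the affine space through $(\bar y_i)_{i\le2n}$ whose directions are the evaluation vectors of $\mathcal F$ and the eigenvectors of $\tilde K_{\theta^-}$ with eigenvalues above $C\epsilon^{-1-\kappa}\rho_{\theta^-}$. By Lemma A.1, its dimension is at most $p+\epsilon n$.

We work on the event that Lemma A.2(ii) holds for every $\tilde K_{\theta^+}$, and that Lemma A.3 holds for all these spaces and both orders of the halves. Its complement has probability at most $Cn^de^{-\epsilon^2n/4}$.

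*Step 1: consequences of maximum likelihood.* Suppose $D\ne0$. Put
$$\Sigma'=\Sigma+(\bar v/\hat\rho)K,\qquad a=\Sigma^{-1}w,\qquad a'=\Sigma'^{-1}w.$$
Expanding the quadratic form and using optimality in (1), we obtain
$$(a-a')^T\Sigma(a-a')+\frac{\bar v}{\hat\rho}\,a'^TKa'=w^Ta-w^Ta'\le\log\frac{\det\Sigma'}{\det\Sigma}=:\Delta. \tag{8}$$
Replacing $\Sigma$ by the smaller matrix $D$ increases the determinant ratio. Also, $\det(A_1+A_2)\le\det(I+A_1)\det(I+A_2)$ for positive semidefinite matrices. Therefore
$$\Delta\le nH+\log\det(D/\bar v+K/\hat\rho)\le nH+n\log2+\log\det(I+K/\hat\rho)\le Cn(1+H), \tag{9}$$
where the last step uses Lemma A.1.

*Step 2: most residuals are small.* Still assuming $D\ne0$, let $b=(a',0)\in\mathbb R^{2n}$. By (7)–(9),
$$\operatorname{dist}(b,\mathcal V_1)^2\le\frac{b^T\tilde K_{\theta^+}b}{c\epsilon^\kappa\rho_{\theta^+}}\le C\epsilon^{-\kappa}\,\frac{n(1+H)}{\bar v}.$$
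The second half of $b$ is zero. By Lemma A.3, all but $C\sqrt\epsilon n$ indices $i\le n$ satisfy
$$a_i'^2\le C\epsilon^{-1-\kappa}(1+H)/\bar v.$$
By (8) and Markov's inequality, all but $2\epsilon n$ indices satisfy both $v_i\le\bar v/\epsilon$ and $v_i(a_i-a_i')^2\le\Delta/(\epsilon n)$.

The residual at $x_i$ equals $v_ia_i$. Hence, with $t^2=C\epsilon^{-3-\kappa}\Gamma$,
$$\#\{i\le n:|\bar y_i-\hat y(x_i)|>t\}\le C\sqrt\epsilon\,n. \tag{10}$$
If $D=0$, all residuals vanish and (10) holds trivially.

*Step 3: passage to new points.* Let $f=(\hat y(x_i)-\hat\mu(x_i))_{i\le2n}$. We claim that
$$f^T\tilde K_{\hat\theta}^{-1}f\le n\hat\tau^2.$$
This is immediate if $D=0$ or $\hat\tau=0$. Otherwise, the first-order condition in (1) gives $\hat\tau^2a^TKa=\operatorname{tr}(\hat\tau^2K\Sigma^{-1})\le n$, and the left side of the claim equals $\hat\tau^4a^TKa$.

By (7), $f^T\tilde K_{\theta^-}^{-1}f\le2^dn\hat\tau^2$. So the vector $b=(\bar y_i-\hat y(x_i))_{i\le2n}$ satisfies
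$$\operatorname{dist}(b,\mathcal V_2)^2\le C\epsilon^{-1-\kappa}\hat\rho\,n\hat\tau^2\le\epsilon nt^2.$$
By Lemma A.3 and (10), at most $C\sqrt\epsilon n$ indices $i>n$ have $|b_i|>3t$. Given $\mathcal D$, this count is binomial, because $\hat y$ and $t$ depend only on $\mathcal D$.

Let $X$ be a new input, $\bar Y$ the average of $r$ runs at $X$, and $Y$ the first of these runs. Hoeffding's inequality shows that, outside an event of probability $Cn^de^{-\epsilon^2n/4}$,
$$\mathbb P\big(|\bar Y-\hat y(X)|>3t\mid\mathcal D\big)\le C\sqrt\epsilon.$$
Noise increases conditional variances, so $\mathrm{MSE}\ge\hat\tau^2s_{\hat\theta}^2$. By Lemma A.2(i), $\mathrm{MSE}_*\ge c\epsilon^\kappa\hat\tau^2\hat\rho$ outside a set of $P_X$-measure $\epsilon$. Thus
$$\mathbb P\Big(|\bar Y-\hat y(X)|^2>C\epsilon^{-3-2\kappa}\big[\mathrm{MSE}_*(X)+(1+H)\bar v\big]\ \Big|\ \mathcal D\Big)\le C\sqrt\epsilon. \tag{11}$$

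*Step 4: a single output.* Choose a deterministic $q\ge0$ with
$$\mathbb P(|Y-\bar Y|>q)\le\epsilon\le\mathbb P(|Y-\bar Y|\ge q).$$
The variables $\frac1r\#\{j:|y_{i,j}-\bar y_i|\ge q\}$ are i.i.d., lie in $[0,1]$ and have mean at least $\epsilon$. With probability at least $1-e^{-\epsilon^2n/2}$, their average is at least $\epsilon/2$. In that case $q^2\le2\bar V/\epsilon$. Combining this with (11) and the triangle inequality proves Theorem 4.1.

*Step 5: the mean.* The sample variance is an average of the terms $(y_{i,j}-y_{i,k})^2/2$ over $j\ne k$. Under Assumption 2, this gives $\mathbb E\hat V_i=V_0$ and
$$\mathbb E\hat V_i^2\le\tfrac14\mathbb E(y_{i,1}-y_{i,2})^4\le2\gamma V_0^2.$$
A Chernoff bound, using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives $\mathbb P(\bar V<V_0/2)\le e^{-n/(16\gamma)}$. By Markov's inequality, $|\bar Y-y(X)|^2\le V_0/(r\epsilon)$ with probability at least $1-\epsilon$. Combining these two facts with (11) proves Theorem 5.1. ∎

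### A.3 Proof of Theorem 4.2

Let $\Omega$ be the centered ball of volume one, and let $R_0(x)=\int_\Omega\mathrm e(\xi\cdot x)d\xi$. We first show that random points are nearly nondegenerate for $R_0$ at every density below one.

**Lemma A.4.** *For every $\eta\in(0,1/2)$ there is $c_\eta\in(0,1]$ with the following property. For all large $U$, the Gram matrix of $R_0$ at $m=\lfloor(1-\eta)U\rfloor$ independent uniform points in a cube of volume $U$ has, in expectation, at most $\eta m$ eigenvalues below $c_\eta$.*

*Proof.* Let $u_x(\xi)=\mathrm e(\xi\cdot x)$, a unit vector in $L^2(\Omega)$. Let $s_E(x)$ be its distance from the closed span of $\{u_{x'}:x'\in E\}$. For finite $E$, Plancherel's identity gives $\int(1-s_E^2)\le\#E$.

Let $\mathcal P$ be a Poisson process on $\mathbb R^d$ of intensity $1-\eta/2$. Let $s_a(x)$ be the distance obtained from the points of $\mathcal P$ within distance $a$ of $x$. The integral of $1-s_a^2$ over a cube is at most the number of points in the cube's $a$-neighborhood. Take expectations, let the cube grow, and then let $a\to\infty$. This gives
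$$\mathbb E\,s_{\mathcal P}^2(0)\ge\eta/2.$$

The event $\{s_{\mathcal P}\not\equiv0\}$ is translation invariant and has positive probability. By ergodicity, it has probability one. On this event, some $h\ne0$ is orthogonal to all $u_{x'}$ with $x'\in\mathcal P$. The function $x\mapsto\langle u_x,h\rangle$ is analytic and not identically zero, and its modulus is at most $\|h\|s_{\mathcal P}(x)$. Hence $s_{\mathcal P}>0$ almost everywhere. Stationarity and Fubini's theorem give $\mathbb P(s_{\mathcal P}(0)>0)=1$.

Choose $c_1\in(0,1]$ with $\mathbb P(s_{\mathcal P}^2(0)<c_1)\le\eta/8$. With probability tending to one, the cube of volume $U$ contains at least $m$ Poisson points. We can therefore couple the sample points other than $x_i$ with a subset of a copy of $\mathcal P$ that is independent of $x_i$. For large $U$, the squared leave-one-out distance $s_i^2=1/(K^{-1})_{ii}$ is then below $c_1$ with probability at most $\eta/4$.

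Put $c_\eta=\eta c_1/4$. The number of eigenvalues below $c_\eta$ is at most
$$2\operatorname{tr}\big(c_\eta(K+c_\eta I)^{-1}\big)\le2\sum_i\min(1,c_\eta/s_i^2),$$
whose expectation is at most $\eta m$. ∎

We now prove the theorem. Fix $\eta\in(0,1/5)$, define $q>1$ by $q^{3d}=1+\eta$, and put $L=2/(\eta c_\eta)$. Let $S_\ell$ be the spectral density of $R_\ell=R(\cdot/\ell)$, and let
$$F_\ell(\omega)=\int_{|\xi|>\omega}S_\ell=F_1(\ell\omega).$$
Let $U$ be the volume of the ball of radius $\omega$, and put
$$M=\#\{j\in\mathbb Z^d:|j|\le q^3\omega\}=(1+\eta+o(1))U\qquad(\omega\to\infty).$$

*Step 1: low-rank approximation.* Let $\chi$ be the convolution of the $N(0,\omega^{-1}I)$ density with the indicator of the cube of side $q$ concentric with $\mathcal X$. Its translates by $q\mathbb Z^d$ sum to one. On $\mathcal X$, we have $1-\chi\le2d\,e^{-(q-1)^2\omega/8}$.

The $q$-periodization of $\chi(x)\mathrm e(\xi\cdot x)$ therefore differs from $\mathrm e(\xi\cdot x)$ on $\mathcal X$ by at most twice this bound. Its Fourier coefficient at frequency $j/q$ has modulus at most $\exp(-2\pi^2|j/q-\xi|^2/\omega)$. If $|\xi|\le q\omega$, the coefficients with $|j|>q^3\omega$ have a sum that is exponentially small in $\omega$.

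Thus there is $a=a(q,d)>0$ such that, for large $\omega$, one space of dimension $M$ approximates all these exponentials with squared error at most $e^{-a\omega}$. By Ky Fan's inequality, the eigenvalues of the integral operator of $R_\ell$ on $L^2(\mathcal X)$, beyond the largest $M$, sum to at most $F_\ell(q\omega)+e^{-a\omega}$.

Work in the RKHS of $R_\ell$ on $\mathcal X$, and put $\phi(x)=R_\ell(\cdot-x)$. Let $Q$ be the projection onto the orthogonal complement of the first $M$ eigenfunctions. We have shown that
$$\mathbb E\|Q\phi(X)\|^2\le F_\ell(q\omega)+e^{-a\omega}. \tag{12}$$

*Step 2: locating a drop.* We claim that there are arbitrarily large $\omega$, with suitable $\ell$, such that
$$F_\ell(q\omega)+e^{-a\omega}\le F_\ell(\omega)/L. \tag{13}$$
Since $R$ is not doubling, some $\omega_0>0$ satisfies $F_1(\omega_0)>2LF_1(q\omega_0)$. Taking $\ell=\omega_0/\omega$ proves the claim.

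Now suppose that $R$ is not analytic, and fix $\ell$. Exponential decay of $F_\ell$ would make $R$ analytic. So $F_\ell>0$, and there are arbitrarily large $\omega_1$ with $F_\ell(\omega_1)\ge e^{-a\omega_1/2}$. The closed set $\{\omega:F_\ell(\omega)\ge2LF_\ell(q\omega)\}$ is unbounded, since otherwise $R$ would be doubling. Let $\omega$ be its first point in $[\omega_1,\infty)$. Stepping from $\omega_1$ by factors of $q$ gives
$$F_\ell(\omega)\ge e^{-a\omega/2}(2L)^{-1-\log_q\omega}\ge2Le^{-a\omega}$$
when $\omega_1$ is large. So (13) holds for the prescribed $\ell$.

*Step 3: the first $M$ observations nearly miss the range of $Q$.* Let $\lambda$ be the value of $S_\ell$ at radius $\omega$. By monotonicity and (13),
$$\lambda U\ge\lambda(q^d-1)U\ge F_\ell(\omega)-F_\ell(q\omega)\ge F_\ell(\omega)/2.$$
Since $S_\ell\ge\lambda$ on the ball of radius $\omega$, every Gram matrix of $R_\ell$ dominates that of $\lambda UR_0(U^{1/d}\,\cdot)$.

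Let $m=\lfloor(1-\eta)U\rfloor$. By Lemma A.4, the operator $A=\sum_{i\le m}\phi(x_i)\otimes\phi(x_i)$ has, in expectation, at least $(1-\eta)m$ eigenvalues of size at least $\sigma:=c_\eta F_\ell(\omega)/2$. Let $\Pi'$ project onto their eigenvectors. Then $\Pi'\preceq A/\sigma$, so (12) and (13) give
$$\mathbb E\operatorname{tr}(Q\Pi')\le\frac{mF_\ell(\omega)}{L\sigma}=\eta m.$$
Let $\Pi_j$ project onto the span of $\phi(x_1),\dots,\phi(x_j)$. Since $\Pi_M-\Pi'$ is a projection, for large $\omega$ we have
$$\mathbb E\operatorname{tr}(Q\Pi_M)\le M-(1-\eta)m+\eta m\le\zeta^2M,\qquad\zeta:=\sqrt{5\eta}. \tag{14}$$

*Step 4: choosing the sample size and the response.* Let $g_1,g_2,\dots$ be the Gram–Schmidt orthonormalization of $\phi(x_1),\phi(x_2),\dots$, and put $b_i=\|Qg_i\|^2\in[0,1]$. The projection $I-Q$ has rank $M$, so $\sum_i(1-b_i)\le M$. Together with (14), this gives
$$\sum_{i>M}\mathbb E(1-b_i)\le\zeta^2M.$$
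Hence some integer $n\in[M,(1+\zeta)M]$ satisfies $\mathbb E(1-b_{n+1})\le\zeta$. For this $n$, (14) also gives $\sum_{i\le n}\mathbb Eb_i\le2\zeta n$. Since $n$ is of order $\omega^d$, we have $\ell\in[e^{-n},1]$ for large $\omega$.

Replace $Q$ by a finite-rank subprojection, large enough that $\mathbb E(1-b_{n+1})\le2\zeta$. This only decreases the $b_i$. Let $y$ be a standard Gaussian vector in its range, independent of the design. The fit to $y$ has $\hat y=\Pi_ny$ and $\hat\tau^2=\|\Pi_ny\|^2/n$, so $\mathbb E\hat\tau^2\le2\zeta$.

Take $x_{n+1}$ as the test input, and let $s=\|(I-\Pi_n)\phi(x_{n+1})\|$, which is positive almost surely. Then
$$y(x_{n+1})-\hat y(x_{n+1})=s\langle y,g_{n+1}\rangle,\qquad\mathrm{MSE}(x_{n+1})=\hat\tau^2s^2.$$
The noise term in (2) vanishes, so coverage means $|\langle y,g_{n+1}\rangle|\le z\hat\tau$. Given the design, $\langle y,g_{n+1}\rangle\sim N(0,b_{n+1})$. The probability of coverage is therefore at most
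$$\mathbb P(b_{n+1}<\tfrac12)+\mathbb P(\hat\tau^2>\sqrt\zeta)+\mathbb P\big(|N(0,1)|\le\sqrt2\,z\zeta^{1/4}\big)\le4\zeta+2\sqrt\zeta+2z\zeta^{1/4}.$$
This is at most $\delta$ when $\eta$ is small. By Fubini's theorem, some fixed realization of $y$ has expected coverage at most $\delta$. ∎

### A.4 Proofs of Theorems 5.2 and 5.3

Generate in advance an infinite array of design points and runs. The fit at state $(n,r)$ depends only on the $n\times r$ corner of this array. Put $n_0=\lceil\log^2N\rceil$. There are at most $\log_2^2N$ states within the budget, and all have $n_0\le n\le N$.

*Proof of Theorem 5.2.* Apply Theorem 5.1 at every possible state. The probability that (5) fails at any of them is at most
$$\log_2^2N\,\big[CN^de^{p-c\alpha^4n_0}+e^{-n_0/(16\gamma)}\big].$$
This is at most $1/N$ for large $N$. ∎

*Proof of Theorem 5.3.* Consider the following conditions at a state $(n,r)$:

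- $V_0/2\le\bar V\le2V_0$;
- $\frac1n\sum_i(\bar y_i-y(x_i))^2\le2V_0/r$;
- for every $\theta\in[e^{-n},1]^d$, at least $n/2$ eigenvalues of $K_\theta$ are at least $c\rho_\theta$.

We have $\mathbb E\hat V_i^2\le2\gamma V_0^2$ and $\mathbb E(\bar y_i-y(x_i))^4\le3\gamma V_0^2/r^2$. By Chebyshev's inequality, the first two conditions fail with probability at most $11\gamma/n$. By Lemma A.2(ii) and (7), the third fails with probability at most $(2n+1)^de^{-n/16}$. Summing over the states, for large $N$ all three hold at every state with probability at least $1-C\gamma/\log N$. We work on this event.

Suppose that $An^{-2b}\le V_0/r$, and put $v=\bar V/r$. Compare the fit with the parameters $\mu=0$, $\theta=\mathbf 1$ and $t_0=v/G(n)$. The variational formula for kernel ridge regression gives
$$\bar{\mathbf y}^T(t_0K_{\mathbf 1}+vI)^{-1}\bar{\mathbf y}=\min_f\Big\{\frac1v\sum_i(\bar y_i-f(x_i))^2+\frac{\|f\|_R^2}{t_0}\Big\}\le\frac nv\Big(\frac{4V_0}r+2a_n(y)\Big)\le12n,$$
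where $\bar{\mathbf y}=(\bar y_i)_{i\le n}$. Joint maximization of the likelihood and Lemma A.1 now give
$$\frac n2\log\Big(1+\frac{c\hat\tau^2\hat\rho}v\Big)\le\log\det\Big(I+\frac{\hat\tau^2K_{\hat\theta}}v\Big)\le\log\det\Big(I+\frac{K_{\mathbf 1}}{G(n)}\Big)+12n\le Cn.$$
Hence $\hat\tau^2\hat\rho\le\Lambda_0v$, where $\Lambda_0$ depends only on $R$ and $B$.

For $\Lambda\ge\Lambda_0$, the algorithm can therefore double $n$ only when $n<(Ar/V_0)^{1/(2b)}$. Since $r$ never decreases, every state satisfies
$$n\le\max\{n_0,\,2(Ar/V_0)^{1/(2b)}\}.$$
The first state $(n_*,r_*)$ outside the budget has $n_*r_*>N$. For large $N$, it follows that
$$\frac{V_0}{r_*}\le\max\Big\{\frac{V_0n_0}N,\ A^{\frac1{2b+1}}\Big(\frac{2V_0}N\Big)^{\frac{2b}{2b+1}}\Big\}\le2A^{\frac1{2b+1}}\Big(\frac{V_0}N\Big)^{\frac{2b}{2b+1}}.$$
In particular $r_*>2$, so at some stage the algorithm doubled $r$ from $r_*/2$. At that stage, $\Gamma\le4(1+\Lambda)V_0/r_*$. The output has no larger $\Gamma$, and its half-width is at most $z\sqrt\Gamma$. This proves the general bound.

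For the Matérn correlation, put $s=\nu+d/2$. Then $\|\cdot\|_R$ is equivalent to the Sobolev norm of order $s$, and $G(n)/n\asymp n^{-2s/d}$. Extend $y$ to a compactly supported Hölder function of order $\beta<s$, and let $f$ be its smooth frequency truncation at $n^{1/d}$. The standard Littlewood–Paley estimates give
$$\sup|y-f|=O(n^{-\beta/d}),\qquad\|f\|_R=O(n^{(s-\beta)/d}).$$
Thus $a_n(y)=O(n^{-2\beta/d})$, and the last claim follows with $b=\beta/d$. ∎
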